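# A Dimension-Free Prophet Inequality for Server Allocation with Switchover on Regular Gaussian Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—A server that follows fading links loses capacity while it switches and while it holds an outdated schedule. On general channels, knowing the future can reduce this loss by a factor that grows with the network. We show that this cannot happen on *regular Gaussian* links. These are links whose forecast errors are Gaussian and time-homogeneous, with an integrated covariance that grows at most like a power $\alpha$ of the horizon. When all switches have the same price, a frame-based Max-Weight rule with an early halt pays in expectation at most $C(\alpha)$ times the sum of the clairvoyant cost and one switch. The constant is large, but it is independent of the number of links, the feasible schedules, the correlations, the coherence times and the price. For random, pair-dependent switching delays, we deduce a bound on the lost capacity and, when the delays are bounded, queue stability. These two consequences also involve the spread of the delays and an additive term that is small at a high link margin.

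## I. Introduction

When switching is instantaneous, Max-Weight (MW) scheduling attains the capacity region of a system of fading links [2]. A switching delay shrinks the region [3]. The scheduler must then decide how long to hold a schedule, and which schedule will stay good for that long.

Mohammadalizadeh and Karl [1] meet this problem in a free-space optical (FSO) backhaul, where one beam is steered among several UAVs. Turbulence makes the link gains log-normal, and each switch takes a random time that depends on the pair of targets. Their ACI scheduler serves in frames, forecasts the rate over a frame, and halts a frame that goes badly. Its stated guarantee is a scaled capacity region. The scale is set by tuning parameters and the largest delay, and is unrelated to how much capacity actually has to be lost.

We ask whether a scheduler of this kind can keep its loss within a fixed multiple of the unavoidable loss, in a network of any size. Our benchmark is a scheduler that knows the entire future, so the bound we seek is a prophet inequality. For ON/OFF links no such bound exists. Under log-normal fading, however, the log-SNR is Gaussian, and this changes the answer.

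The contributions are as follows.

1. We define the Forecast-and-Halt (FH) scheduler, which needs only mean forecasts and MW computations.
2. For regular Gaussian rewards and a uniform switching price, we prove that FH is within a dimension-free factor of the clairvoyant optimum (Theorem 1).
3. We carry this over to stochastic switching delays and to queue stability (Theorem 2). The bound gains a factor equal to the spread of the delays, and an explicit additive term.
4. We verify the assumptions for a family of turbulence models, and show that neither Gaussianity nor the growth condition can simply be dropped.

## II. Related Work

Çelik, Le and Modiano [3] describe the capacity region for Markov channels by a linear program over the joint channel state. They solve it explicitly for two ON/OFF links. The program grows exponentially with the number of links. Our stability argument follows their idea of freezing backlog weights over long frames.

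With a fixed price per switch, the problem is a uniform metrical task system. Borodin, Linial and Saks [4] show that its randomized competitive ratio is logarithmic in the number of states. Here the states are the schedules, and there may be exponentially many. We use their lower bound on the offline cost, which counts intervals on which every state is expensive.

Better guarantees are known against the best *causal* policy. Examples are paging with a known distribution [5] and task systems with finite-state Markov requests [6]. Smoothed analysis of task systems [7] adds independent noise at each step, and its bounds depend on the noise level and the graph. Chen et al. [8] use correlated forecast errors like ours in a convex tracking problem. Small-cost asymptotics in fixed dimension are known for tracking semimartingales [9] and fractional Brownian motion [10].

To our knowledge, no earlier result bounds the ratio to the clairvoyant loss uniformly in the dimension, the set of schedules and the price. The proof uses two classical Gaussian tools: rotation of independent copies, as in Fernique's theorem, and concentration [11].

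## III. System Model

### A. Queueing Formulation

Time is continuous. There are $N$ initially empty queues with Poisson arrivals of rate vector $\lambda$, independent of the channels. The server holds an activation vector from a family $\mathcal A\subseteq\{0,1\}^N$, and every link is active in some member of $\mathcal A$. The single server of [1] corresponds to the unit vectors.

While $a$ is held, queue $i$ is offered service at rate $a_iR_i(t)$. During a switch no queue is served. The rates $R(t)\ge0$ are stationary, with $0<\mathbb E R_i<\infty$. The system is *stable* if the laws of the backlogs $Q(t)$ are tight.

For nonzero weights $w\ge0$, let
$$M(t)=\max_{a\in\mathcal A}\sum_i w_ia_iR_i(t),\qquad h(w)=\mathbb E M(0).$$
The function $h$ is the support function of the capacity region without switching delay. The *loss* of a scheduler on $[0,H]$ is $\int_0^HM$ minus the weighted service it offers.

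### B. Channel Characteristics

The scheduler works with a process $X(t)\in\mathbb R^N$, which in the FSO example is the log-SNR. Its information at time $u$ is $\mathcal F_u$. It has an $\mathcal F_u$-measurable forecast $\hat X(u,t)$ of $X(u+t)$, continuous in $(u,t)$, with $\hat X(u,0)=X(u)$. We call $X$ *regular Gaussian* if the following conditions hold.

**(G1)** The error process $Z^u(t)=X(u+t)-\hat X(u,t)$, $t\ge 0$, is centered Gaussian and independent of $\mathcal F_u$. Its law does not depend on $u$.

**(G2)** Write $Z=Z^0$, $S(t)=\int_0^tZ$ and $V(t)=\operatorname{Cov}S(t)$. For some $\alpha\ge1$,
$$V(bt)\preceq b^\alpha V(t)\qquad\text{for all }b\ge1,\ t>0,$$
where $\preceq$ is the positive semidefinite order.

The links may be correlated and non-Markov, and may follow any continuous deterministic trend.

For the queueing results only, we also assume that $(\hat X(u,\cdot),R(u))$ is stationary and mixing in $u$, and that $X(0)$ is integrable. Define
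$$e(t)=\max_{a\in\mathcal A}\Big|\sum_iw_ia_i\big(R_i(t)-X_i(t)\big)\Big|,\qquad d(t)=\operatorname{dist}\big(M(t),[h(w)/2,\,2h(w)]\big),$$
and let $\varepsilon(w)=\mathbb E[e(0)+d(0)]$. The term $e$ measures how far the rates are from $X$. The term $d$ measures how far the best weighted rate strays beyond a factor of two from its mean.

### C. Stochastic Switching Time Model

Every switch lasts at least $\tau_->0$. Its conditional mean, given the history up to its start, is at most $\tau_+$. Otherwise it may depend in any way on the two schedules, the channels and earlier switches. The *spread* of the delays is $\rho=\tau_+/\tau_-$.

## IV. Scheduling Approaches

### A. The Clairvoyant Scheduler: A Benchmark

Let $L^*(H)$ be the infimum of the loss on $[0,H]$ when the whole channel path is known and each switch takes at least $\tau_-$. Put
$$\Delta^*(w)=\limsup_{H\to\infty}\mathbb E L^*(H)/H.$$
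In a stable system, the departures divided by $H$ converge to $\lambda$ in probability. By Fatou's lemma, every stabilizable $\lambda$ therefore satisfies
$$w\cdot\lambda\le h(w)-\Delta^*(w)\qquad\text{for all }w.\tag{1}$$

We first study a *priced* problem. Let $\mathcal S\subset\mathbb R^N$ be a finite set of schedules, and let $F(y)=\max_{s\in\mathcal S}s\cdot y$. Holding $s$ incurs *regret* at rate $F(X(t))-s\cdot X(t)$. A switch is instantaneous and has price $c>0$. The *cost* of a trajectory is its regret plus the prices it pays. Let $\mathrm{OPT}(H)$ be the pathwise infimum of the cost on $[0,H]$, with the initial schedule free.

### B. The Forecast-and-Halt Scheduler

FH works in epochs and uses a constant $\Theta=\Theta(\alpha)$, fixed in (2) below. An epoch that starts at time $\sigma$ has two steps.

1. **Forecast.** Let $f=\hat X(\sigma,\cdot)$. Select the schedule $s$ whose forecast regret $\int_0^t(F(f)-s\cdot f)$ stays at most $c$ for the longest time. Ties are broken in a fixed order.
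2. **Halt.** Hold $s$ until its actual regret since $\sigma$ reaches $\Theta c$. Then start a new epoch.

Step 1 does not require listing the schedules. The least forecast regret on $[0,t]$ is $\int_0^tF(f)-F(\int_0^tf)$, which is nondecreasing in $t$. If $t^\circ<\infty$ is the last time at which it is at most $c$, the MW schedule for the vector $\int_0^{t^\circ}f$ lasts longest.

### C. Constant-Factor Optimality of the FH Scheduler

We charge FH one switch for every epoch, including the first.

**Theorem 1.** *Assume (G1) and (G2). There is a constant $C=C(\alpha)=2^{O(\alpha^2)}$ such that, for every $N$, every finite $\mathcal S\subset\mathbb R^N$, and all $c,H>0$,*
$$\mathbb E\,\mathrm{cost}_{\rm FH}(H)\le C\big(\mathbb E\,\mathrm{OPT}(H)+c\big).$$

The proof shows that each epoch has a fixed probability of lasting until *every* schedule has incurred regret of order $c$. The difficulty is that one of exponentially many schedules might stay nearly optimal by luck. A union bound over schedules would bring in the dimension. We instead couple a bounded number of copies of the future, so that a very lucky schedule in one copy forces regret on all schedules in some copy.

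We use the constants
$$\Lambda=2^\alpha,\quad B=400\alpha\Lambda^2,\quad m=\lceil12\Lambda\rceil,\quad\beta=2\pi/m,\quad\eta=1-\cos\beta,$$
which satisfy $\tan^2\beta\le1/(3\Lambda^2)$. We also set
$$x=\frac{c}{1+m/\eta},\quad c_1=(m+1)c,\quad v=\frac{3B^{\alpha/2}c_1}{\eta},\quad K=2\sqrt{\ln(4m)},\quad\Theta c=2c+c_1+Kv.\tag{2}$$

For a continuous forecast $f$ and an error path $Z$, write
$$r_j(t)=\int_0^t\big(F(f+Z)-j\cdot(f+Z)\big),\qquad J(t)=\min_{j\in\mathcal S}r_j(t).$$
These functions are continuous and nondecreasing, and
$$J(t)=\int_0^tF(f+Z)-F\Big(\int_0^t(f+Z)\Big).\tag{3}$$

#### 1) Covariance Lemma

Fix $T>0$ and a grid $t_k=TB^{-k}$, $0\le k\le n$. Let $S_k=S(t_k)$. Let $D_k=S(t_k)-2S(t_k/2)$, the integral of $Z$ over the second half of $[0,t_k]$ minus that over the first half. Stack these vectors into $\mathbf S$ and $\mathbf D$.

**Lemma 1.** $\operatorname{Cov}(\mathbf D\mid\mathbf S)\succeq\operatorname{Cov}(\mathbf S)/(3\Lambda^2)$.

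*Proof.* For $u\le t$, the vector $S(t)$ is the sum of an $\mathcal F_u$-measurable vector and $\int_0^{t-u}Z^u$. By (G1), $S(t)-\mathbb E[S(t)\mid\mathcal F_u]$ has covariance $V(t-u)$. Hence $V$ is nondecreasing, and (G2) with Bernoulli's inequality gives
$$\operatorname{Cov}\mathbb E[S(t)\mid\mathcal F_u]=V(t)-V(t-u)\preceq(\alpha u/t)\,V(t).\tag{4}$$

Write $|a|_k^2=a^\top V(t_k)a$, and let $\|\cdot\|_2$ be the $L^2$ norm. For arbitrary vectors $a_k,b_k$, put
$$Y_k=a_k\cdot S(t_k/2)+b_k\cdot S(t_k).$$
The part of $Y_k$ orthogonal to $\mathcal F_{t_k/2}$ has variance $b_k^\top V(t_k/2)b_k\ge|b_k|_k^2/\Lambda$. Therefore
$$|b_k|_k\le\sqrt\Lambda\,\|Y_k\|_2,\qquad |a_k|_k\le\sqrt\Lambda\,\big(\|Y_k\|_2+|b_k|_k\big)\le2\Lambda\|Y_k\|_2.\tag{5}$$

For $l>k$, the variable $Y_l$ is $\mathcal F_{t_l}$-measurable. So (4) and (5) give
$$|\mathbb E Y_kY_l|\le3\Lambda\sqrt{2\alpha}\,B^{-(l-k)/2}\,\|Y_k\|_2\|Y_l\|_2 .$$
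For fixed $k$, these coefficients sum over $l\ne k$ to at most $6\Lambda\sqrt{2\alpha}/(\sqrt B-1)\le1/2$. It follows that
$$\tfrac12\sum_k\|Y_k\|_2^2\le\Big\|\sum_kY_k\Big\|_2^2\le\tfrac32\sum_k\|Y_k\|_2^2.\tag{6}$$

For any vectors $z_k,y_k$, the sum $\sum_k(z_k\cdot D_k-y_k\cdot S_k)$ has this form with $a_k=-2z_k$. By (5) and (6), its variance is at least $\sum_k|z_k|_k^2/(2\Lambda^2)$. By (6) again, $\sum_kz_k\cdot S_k$ has variance at most $\frac32\sum_k|z_k|_k^2$. Minimizing over the $y_k$ proves the lemma. ∎

#### 2) Rotation Lemma

For a schedule $s$, let $u_k=\int_0^{t_k}f$ and
$$G_k(y)=F(u_k+y)-s\cdot(u_k+y).$$
This function is convex and nonnegative. By (3), $r_s(t_k)=J(t_k)+G_k(S_k)$.

**Lemma 2.** *There are $2m$ processes on one probability space, each with the law of $Z$, for which the following holds almost surely for every $s$ and $k$. If all copies have $J(t_k)\le x$, then every copy has*
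$$\max\{G_k(S_k),\ G_k(S_k\sec\beta)\}\le m\big(G_k(0)+x/\eta\big).$$

*Proof.* Write $\mathbb E[\mathbf D\mid\mathbf S]=\Pi\mathbf S$. Let $\mathbf S'$ be an independent copy of $\mathbf S$. Let $\Xi$ be a further independent centered Gaussian vector with covariance $\operatorname{Cov}(\mathbf D\mid\mathbf S)-\tan^2\beta\,\operatorname{Cov}(\mathbf S)$. This matrix is positive semidefinite by Lemma 1. For $i\in\mathbb Z/m\mathbb Z$, define
$$\mathbf S^i=\cos(i\beta)\,\mathbf S+\sin(i\beta)\,\mathbf S',\qquad\mathbf T^i=\tan\beta\,\big(-\sin(i\beta)\,\mathbf S+\cos(i\beta)\,\mathbf S'\big),$$
$$\mathbf D^{i,\pm}=\Pi\mathbf S^i\pm\mathbf T^i+\Xi .$$

By rotation invariance, each pair $(\mathbf S^i,\mathbf D^{i,\pm})$ has the law of $(\mathbf S,\mathbf D)$. Draw the copy $Z^{i,\pm}$ from the conditional law of $Z$ given this pair. The construction satisfies
$$\mathbf S^i\pm\mathbf T^i=\mathbf S^{i\pm1}\sec\beta,\qquad\sum_i\mathbf S^i=0.\tag{7}$$

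Fix $k$ and drop it from the notation. Let
$$\Gamma(y,z)=F(y+z)+F(y-z)-2F(y),$$
which is even and convex in $z$. Let $g$ be the integral of $f$ over the second half of $[0,t_k]$ minus that over the first half. The integrals of $f+Z$ over the two halves are $\frac12[(u+S)\pm(g+D)]$. Since $F$ is sublinear, (3) gives $\Gamma(u+S,g+D)\le2J(t_k)\le2x$ in every copy.

The vector $T^i$ is the average of $g+D^{i,+}$ and $-(g+D^{i,-})$. Hence $\Gamma(u+S^i,T^i)\le2x$. Summing over $i$ and using (7),
$$\sum_i\big[G(S^i\sec\beta)-G(S^i)\big]\le mx.$$
Convexity gives $G(S^i)\le\cos\beta\;G(S^i\sec\beta)+\eta\,G(0)$, so
$$\sum_iG(S^i\sec\beta)\le m\big(G(0)+x/\eta\big).$$
All terms are nonnegative, so each one obeys this bound. The same convexity inequality then bounds $G(S^i)$. ∎

#### 3) Survival of an Epoch

**Lemma 3.** *Fix a continuous forecast $f$ and a time $H'>0$. Let $s$ be the schedule that FH selects, and let $\theta=H'\wedge\inf\{t:J(t)\ge x\}$. Then*
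$$\mathbb P\big(r_s(\theta)<\Theta c\big)\ge\frac1{32m^2}.$$

*Proof.* Let $p=1/(8m)$ and $T=\inf\{t:\mathbb P(\theta\le t)\ge p\}$. Then $0<T\le H'$ and
$$\mathbb P(\theta<T)\le p\le\mathbb P(\theta\le T).$$
For $j\in\mathcal S$, let
$$\ell_j(t)=r_s(t)-r_j(t)=(j-s)\cdot\int_0^tf+(j-s)\cdot S(t)$$
be the lead of $j$ over $s$. Call $b_j(t)=-\mathbb E\ell_j(t)$ its forecast deficit.

Build the grid from $T$, with $n$ so large that $\operatorname{Var}\ell_j(t)\le v^2$ for all $j$ and all $t\le t_n$. Take the copies of Lemma 2. With probability at least $1-2mp=3/4$, all of them have $J(T)\le x$.

*Step 1: $s$ usually has small regret up to time $T$.* Let $s^\circ$ maximize $j\cdot u_0$ over $j\in\mathcal S$. For $s^\circ$ we have $G_0(0)=0$. Lemma 2 gives $r_{s^\circ}(T)\le x+mx/\eta=c$ with probability at least $3/4$.

The law of $Z$ is symmetric, so this inequality holds for some error path and also for its negative. Regret is convex in the path, so it holds for the zero path. Thus $s^\circ$ has forecast regret at most $c$ on $[0,T]$. By the selection rule, so does $s$.

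For the schedule $s$, it follows that $G_k(0)\le c$ for all $k$. Lemma 2 now says that whenever all copies have $J(t_k)\le x$, each has
$$\max\{G_k(S_k),\ G_k(S_k\sec\beta)\}\le c_1-x.\tag{8}$$
Taking $k=0$ gives $\mathbb P(r_s(T)\le c_1)\ge3/4$. Since $\ell_j(t)\le r_s(T)$ for $t\le T$,
$$\mathbb P\big(\ell_j(t)\le c_1\text{ for all }j\text{ and all }t\le T\big)\ge3/4.\tag{9}$$

*Step 2: schedules with a small deficit cannot lead by much.* Let $\mathcal T$ be the deterministic set of pairs $(j,t)$ with $t\le T$ for which one of the following holds:

- $t<t_n$;
- $b_j(t_k)\le c_1/\eta$, where $t_k$ is the largest grid time not exceeding $t$.

The upper quartile of a standard normal exceeds $2/3$. In the second case, (9) therefore bounds the standard deviation of $\ell_j(t_k)$ by $\frac32(c_1+c_1/\eta)\le3c_1/\eta$. As $t\le Bt_k$, condition (G2) gives $\operatorname{Var}\ell_j(t)\le v^2$. This bound thus holds on all of $\mathcal T$.

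We apply Borell's inequality [11, §3.1]: if a separable Gaussian process has variances at most $v^2$, and its supremum is at most $c_1$ with probability at least $1/2$, then the supremum exceeds $c_1+Kv$ with probability at most $\frac12e^{-K^2/2}$. We have $2m\cdot\frac12e^{-K^2/2}=p/2$. Hence, outside an event of probability $p/2$, all copies satisfy
$$\sup_{(j,t)\in\mathcal T}\ell_j(t)\le c_1+Kv.\tag{10}$$

*Step 3: in the copy that ends first, the best schedule has a small deficit.* With probability at least $p/2$, all copies satisfy (10) and some copy has $\theta\le T$. On this event, take a copy whose $\theta$ is smallest. Let $j$ be its best schedule on $[0,\theta]$, so that $r_j(\theta)\le x$.

We claim that $(j,\theta)\in\mathcal T$. This is immediate if $\theta<t_n$. Otherwise, let $t_k$ be the largest grid time not exceeding $\theta$. By the choice of the copy, all copies have $J(t_k)\le x$, so (8) applies. Also $\ell_j(t_k)\ge-r_j(t_k)\ge-x$, which means $(j-s)\cdot S_k\ge b_j(t_k)-x$. Therefore
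$$c_1-x\ \ge\ G_k(S_k\sec\beta)\ \ge\ -b_j(t_k)+\big(b_j(t_k)-x\big)\sec\beta .$$
Rearranging gives $b_j(t_k)\le x+c_1\cos\beta/\eta\le c_1/\eta$, which proves the claim.

By (10), this copy has
$$r_s(\theta)=r_j(\theta)+\ell_j(\theta)\le x+c_1+Kv<\Theta c.$$
So with probability at least $p/2$, one of $2m$ identically distributed copies has $r_s(\theta)<\Theta c$. A single copy does so with probability at least $p/(4m)=1/(32m^2)$. ∎

#### 4) Summing over Epochs

*Proof of Theorem 1.* Each epoch starts at a stopping time $\sigma$. Given the history at $\sigma$, the error process $Z^\sigma$ has the law of $Z$. This follows from (G1) by approximating $\sigma$ from the right with dyadic stopping times and using the continuity of $\hat X$.

Let $n_H$ be the number of epochs that start before $H$. Call such an epoch *good* if the event of Lemma 3 occurs with $H'=H-\sigma$. The expected number of good epochs is at least $\mathbb E n_H/(32m^2)$.

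A good epoch lasts beyond $\sigma+\theta$. Unless it is the last of the $n_H$ epochs, it therefore contains a subinterval of $[0,H]$ on which every fixed schedule has regret at least $x$. On that interval, any trajectory either switches or incurs this regret, so it pays at least $\min\{c,x\}=x$. The intervals are disjoint. Hence there are at most $1+\mathrm{OPT}(H)/x$ good epochs.

Each epoch costs FH at most $(\Theta+1)c$. The theorem follows with
$$C=32m^2(\Theta+1)(1+m/\eta).\qquad∎$$

### D. Capacity Loss and Stability Under Switching Delays

For weights $w$, run FH with $\mathcal S=\{(w_ia_i)_i:a\in\mathcal A\}$ and $c=\tau_-h(w)$. Treat its schedule as a target. Whenever the server is not switching and is not at the target, it starts a switch to the target.

**Theorem 2.** *Assume the model of Section III, and let $C$ be the constant of Theorem 1.*

*(a) For every nonzero $w\ge 0$, the long-run expected loss rate of FH is at most $6C\rho\,(\Delta^*(w)+\varepsilon(w))$.*

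*(b) Suppose also that every switch lasts at most $\tau_+$. Let $\delta>0$, and suppose that every unit vector $w\ge0$ satisfies*
$$w\cdot\lambda\le h(w)-6C\rho\,\big(\Delta^*(w)+\varepsilon(w)\big)-\delta.\tag{11}$$
*Then FH, with weights updated from the backlog in sufficiently long frames, stabilizes the system.*

Conditions (1) and (11) bound the capacity region from both sides. For example, suppose $\Delta^*+\varepsilon\le\kappa h$ for all weights. Then FH stabilizes the interior of the delay-free region scaled by $\zeta=1-6C\rho\kappa$, whatever the size of the network.

*Proof of (a).* Write $h=h(w)$. Take a clairvoyant trajectory with loss $L$ on $[0,H]$. Turn it into a priced trajectory by changing the schedule when each switch ends. Since $R\ge0$, its regret is at most $L+2\int e$.

During a switch, the loss rate is $M\ge h/2-d$. So the number $k$ of completed switches satisfies $k\tau_-h/2\le L+\int d$. Hence
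$$\mathrm{OPT}(H)\le3L^*(H)+2\int_0^H(e+d).\tag{12}$$

The FH server is at its target whenever it serves. While it switches, its loss rate is at most $2h+d$. If $T_{\rm sw}$ is its total switching time, then
$$\text{loss}\le\text{regret of the target}+2hT_{\rm sw}+\int_0^H(2e+d).\tag{13}$$
At most one switch starts per epoch, so $\mathbb ET_{\rm sw}\le\tau_+\mathbb En_H$. Also $h\tau_+=\rho c$. By Theorem 1 and (12), the expected loss is at most
$$2\rho C\big(3\,\mathbb EL^*(H)+2H\varepsilon(w)+c\big)+2H\varepsilon(w).\tag{14}$$
Divide by $H$ and let $H\to\infty$. ∎

*Proof of (b).* Choose $\omega>0$ with $\omega(\|\lambda\|_1+\mathbb E\|R(0)\|)\le\delta/4$. Let $\mathcal W$ be a finite $\omega$-net of the nonnegative unit vectors. A frame has length $P$ and consists of blocks of length $H$. At the start of a frame, choose the $w\in\mathcal W$ nearest to $Q/\|Q\|$, or any $w\in\mathcal W$ if $Q=0$. Restart FH with this $w$ in each block.

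In a block, $T_{\rm sw}\le\tau_+(n_H+1)$, whatever the server was doing at its start. So (13) bounds the weighted offered service from below by a function of the channel process alone. By (11) and (14), for large $H$ this function has mean at least $H(w\cdot\lambda+3\delta/4)$ for every $w\in\mathcal W$.

Let $Y_k(w)$ be the sum of these lower bounds over frame $k$. Let $A_k$ be the arrivals in that frame, and let $U_k$ be the integral of $\|R\|$ over it. By the $L^1$ ergodic theorem, frames with enough blocks satisfy
$$\mathbb E\max_{w\in\mathcal W}\big(w\cdot A_k-Y_k(w)\big)\le-P\delta/2.$$
For a large constant $q$, the stationary ergodic sequence
$$\xi_k=\max_{w\in\mathcal W}\big(w\cdot A_k-Y_k(w)\big)+\omega\big(\|A_k\|+U_k\big)+\frac{\|A_k\|^2+U_k^2}{2q}$$
therefore has negative mean.

Let $Q_k$ be the backlog at the start of frame $k$, and let $\mu_k$ be the service offered in it. From $Q_{k+1}\le(Q_k-\mu_k)^++A_k$ we get
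$$\|Q_{k+1}\|^2\le\|Q_k\|^2+2Q_k\cdot(A_k-\mu_k)+\|A_k\|^2+U_k^2 .$$
Treating $\|Q_k\|\ge q$ and $\|Q_k\|<q$ separately gives
$$\|Q_{k+1}\|\le\max\{\|Q_k\|+\xi_k,\ q+\|A_k\|\}.$$
Iterate this bound as in Loynes [12]. Each $\|Q_k\|$ is stochastically dominated by
$$\sup_{j<0}\Big(q+\|A_j\|+\sum_{j<i<0}\xi_i\Big),$$
which is almost surely finite by the ergodic theorem. Within a frame, the backlog grows by at most the arrivals. The backlogs are thus tight. ∎

## V. Evaluation

This section examines the assumptions analytically. We report no simulations.

### A. Turbulent FSO Links

*Channels.* Let $X(t)=\bar x(t)+\Phi\,U(t)$, where $\bar x$ is a continuous trend and $\Phi$ is any matrix. The modes $U_l$ are driven by independent Brownian motions:
$$U_l(t)=\int_{-\infty}^tk_l(t-r)\,dW_l(r),\qquad k_l(t)=t^{\nu_l-1/2}e^{-\gamma_lt},$$
with $0<\nu_l\le1$ and $\gamma_l>0$. The value $\nu_l=1/2$ gives Gauss–Markov fading. The value $\nu_l=5/6$ gives a spectrum that decays with exponent $8/3$, as weak scintillation does in Kolmogorov turbulence [13].

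Let $\mathcal F_u$ be the history of the driving noise. It equals the history of $X$ when $\Phi$ has full column rank. The conditional means then satisfy (G1), and
$$V(t)=\Phi\operatorname{diag}(v_l(t))\,\Phi^\top,\qquad v_l(t)=\int_0^t\Big(\int_0^rk_l\Big)^2dr .$$
For $b\ge1$ we have $k_l(bt)\le b^{1/2}k_l(t)$, so $v_l(bt)\le b^4v_l(t)$. Thus (G2) holds with $\alpha=4$, and one absolute constant serves for the whole family. With $\bar x$ constant, the process is also stationary and mixing.

*Delays.* With the gimbal parameters of [1], a slew of at most $180^\circ$ takes between $0.8$ s and $2.3$ s. Each acquisition attempt takes $4$ ms. If attempts succeed with probability at least $0.05$, then $\rho<3$ in Theorem 2(a).

*The additive term.* Suppose $X(0)$ is Gaussian, $R\ge X$, and $\mathbb EX_i\ge\gamma\operatorname{sd}(X_i)>0$ for a link margin $\gamma$. Then, for every $w$,
$$\frac{\varepsilon(w)}{h(w)}\le3\sum_i\frac{\mathbb E(R_i-X_i)}{\mathbb EX_i}+\frac4{\gamma^2}e^{-\gamma^2/8}.\tag{15}$$
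To see this, note that $w_i\,\mathbb EX_i\le h$, so $\mathbb Ee/h$ is at most the sum in (15). Next,
$$d\le\big(|F(X)-\mathbb EF(X)|-h/2\big)^++e+\mathbb Ee .$$
Each $s\cdot X$ has standard deviation at most $h/\gamma$. Gaussian concentration [11] gives $\mathbb P(|F(X)-\mathbb EF(X)|>y)\le2e^{-\gamma^2y^2/(2h^2)}$. Integrating over $y\ge h/2$ yields (15).

For the Shannon rate $R_i=\ln(1+e^{X_i})$, we have $\mathbb E(R_i-X_i)\le\mathbb E[1/\mathrm{SNR}_i]$. The pointing loss, field-of-view gate and rate cap of [1] are not Gaussian. Theorem 2 accounts for them only through $\varepsilon$, and (15) does not cover them.

### B. Role of the Assumptions

*Gaussianity.* Take one server and $N$ independent stationary rewards in $\{0,1\}$, each flipping at rate $1$. Let $c=1/2$. For a causal scheduler, add $1/2$ to the accumulated cost whenever the held link is OFF. A switch never lowers this sum. Its drift is $1/2$ unless all links are OFF, in which case it is $-1/2$. So the causal cost rate is at least $1/2-2^{-N}$.

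A clairvoyant scheduler can use frames of length $\frac12\ln N$. Some link is ON throughout a frame with probability at least $1-e^{-\sqrt N/2}$. Its cost rate is therefore $O(1/\log N)$. This is the logarithmic gap of [4], here with independent Markov links.

*The growth condition.* Let $\mathcal S=\{0,1\}^N$, and take independent coordinates with
$$dX_k=\gamma_kX_k\,dt+\sigma_k\,dW_k,\qquad X_k(0)=0,\quad\gamma_k>0 .$$
Condition (G1) holds, but $V$ grows exponentially. Each $X_k$ eventually keeps one sign. Starting from $t_0=0$, choose the parameters for $k=1,\dots,N$ in turn.

1. Take $\gamma_k$ so small that any causal guess of the final sign, made at time $t_{k-1}$, is wrong with probability at least $0.4$.
2. Take $\sigma_k$ so small that fixing coordinate $k$ at its final sign has total expected regret at most $c/N$. That regret is proportional to $\sigma_k$. It is finite because the sign at time $t$ differs from the final sign with probability $O(e^{-\gamma_kt})$, and in that case $|X_k(t)|$ is at most the modulus of a Gaussian of fixed variance.
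3. Take $t_k$ so large that holding the wrong sign on $(t_{k-1},t_k]$ has regret at least $c$ with probability at least $0.9$.

On $[0,t_N]$, every causal scheduler has expected cost at least $0.3Nc$, while $\mathbb E\,\mathrm{OPT}\le c$. Thus Theorem 1 fails under (G1) alone.

## VI. Summary

On regular Gaussian links with a uniform switching price, knowing the future reduces the cost by at most a constant factor, up to the price of one switch. The factor is independent of the size and structure of the network. It is attained by choosing frames from the mean forecast and halting on realized regret. With switching delays, the same scheduler determines the lost capacity up to a factor $6C\rho$ and the additive term $\varepsilon$.

The constant from this proof is far too large to be a numerical guarantee, and $\varepsilon$ does not shrink with the delay. We do not know the best dependence on $\rho$, or whether (G2) can be removed for stationary channels.
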